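\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\title{The Capacity of Invariant Readouts after Max Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear readout of an $N$-channel convolutional layer can classify about $2N$ objects under all of their translations.
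After max pooling over windows of $k$ sites, this number has been located only up to a factor of $k$.
Treating the window as a transversal of a sublattice, we show that the exact worst case is $2N/(2k-1)$, but that for large Gaussian images the loss stays bounded as square windows grow.
In that limit, the capacity per channel is a positive constant that depends on the spatial dimension and not on the filters.
\end{abstract}

\section{Introduction}

A convolutional classifier computes a representation $\Theta(x)$ of an image $x$ and then applies a linear functional $u$, called the \emph{readout}.
If objects $x^1,\ldots,x^P$ carry labels $y_\mu\in\{\pm1\}$ that do not depend on position, then one readout must serve every translation $g$:
\[
y_\mu\ip{u}{\Theta(g\cdot x^\mu)}>0\qquad\text{for all }\mu\text{ and }g.
\]
How many objects can be given random labels in this way?

Farrell, Bordelon, Trivedi, and Pehlevan~\cite{FBTP} answered this question for equivariant representations.
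A convolutional layer with $N$ channels accommodates about $2N$ objects, so its \emph{capacity} is $2$ objects per channel, and average pooling leaves this number unchanged.
For max pooling over windows of $k$ sites, they give only a range: the capacity is multiplied by a factor between $1/k$ and $1$.
We take up the problem of determining this factor, with three considerations in mind:
\begin{enumerate}
\item[(a)] the pooled representation depends on the offset between the object and the pooling grid, so each object imposes $k$ constraints on the readout;
\item[(b)] the cost of these constraints depends on the objects, so the worst case and the typical case need separate answers; and
\item[(c)] the typical case is governed by how similar the constraints at nearby offsets are.
\end{enumerate}

To illustrate (a), pool the signal $(1,1,0,0)$ in pairs to obtain $(1,0)$.
Its translate $(0,1,1,0)$ gives $(1,1)$, so a shift by one pixel doubles the total response.
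To illustrate (c), pool a noisy signal over windows of length $100$ instead.
A shift by one pixel now leaves almost every maximum in its window.
This suggests that the $100$ offsets behave like far fewer than $100$ objects.

We address (a) and (b) by finding the exact range of the capacity for objects in general position, along with a formula for the capacity for Gaussian objects.
We address (c) with a stability estimate for the total pooled response, from which it follows that the typical loss does not grow with the window.
Section~\ref{sec:overview} describes these results after a review of earlier work.

\subsection{Related Work}

\subsubsection{Counting Dichotomies and Manifold Capacity}

Cover~\cite{Cov} counted the linearly separable labelings of points in general position.
The argument of~\cite{FBTP}, which is the work closest to ours, reduces orbits of a linear representation to Cover's setting by averaging over the group.
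We know of no later work that closes their gap for max pooling.

Chung, Lee, and Sompolinsky used the replica method to compute the capacity of randomly oriented manifolds~\cite{CLS16,CLS18}.
Their value $1/(D+1/2)$ for $D$-dimensional affine subspaces is the one that appears, with $D=k-1$, in our worst case.
Their general formula can be expressed through the statistical dimension of a cone~\cite{ALMT} (see, e.g.,~\cite{CLWC}), and Theorem~\ref{thm:formula} is a version of that formula suited to our setting.
In~\cite{CCLS}, the manifolds produced by network layers, including pooling layers, are measured empirically.
Our task is to determine analytically which manifolds max pooling produces.

\subsubsection{Pooling, Equivariance, and Stability}

Subsampling retains equivariance only to a subgroup~\cite{CW}, and the resulting sensitivity to shifts is studied in~\cite{AW,Zha,LPPA}.
King, Mixon, Perlmutter, and Ver Hoef~\cite{KMPV} describe max pooling as maximization over a \emph{transversal} of a subgroup.
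They show that such a layer is exactly equivariant to the subgroup and also stable to small elements of the ambient group.
We take this pairing from their paper.
Equivariance was already used in~\cite{FBTP}, and stability is the ingredient that removes the factor of $k$.
The bounds in~\cite{KMPV} measure a shift against the smoothness of the filter, whereas we need to measure it against the size of the window.

\subsubsection{Maxima of Gaussian Fields}

Our variance upper bound follows Talagrand's hypercontractive method~\cite{Tal}, as developed for Gaussian maxima by Chatterjee~\cite{Cha}.
The matching lower bound uses a case of Hu's correlation inequality for convex functions~\cite{Hu}.
The large-window limit rests on the classical Poisson behavior of high Gaussian exceedances~\cite{LLR}.

\subsection{Overview and Roadmap}\label{sec:overview}

\paragraph{From transversals to capacity.}
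By equivariance, the readout may be assumed to see only the sum of each pooled channel.
An object then becomes a list of $k$ vectors in $\bR^N$, one for each offset in the transversal.
We decompose this list into its average, which is translation invariant, and a remainder.
For rectangular windows, stability confines the remainder to a set whose Gaussian width is bounded relative to the fluctuations of the average.
Each object therefore uses a bounded number of channels.

\paragraph{Contributions.}
We prove the following.
\begin{enumerate}
\item For objects in general position, the capacity lies between $2/(2k-1)$ and $2$, and both ends are attained (Theorem~\ref{thm:worst}).
\item For Gaussian objects and independent, identically distributed channels, the capacity of every window is given by an exact formula (Corollary~\ref{cor:iid}).
\item For well-conditioned channels, the loss is bounded independently of $k$ for rectangular windows, and it is $O(\ln k)$ for arbitrary transversals (Theorem~\ref{thm:bounded}). The logarithm is needed (Example~\ref{ex:scattered}).
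\item For any filters of which no two are translates, the fraction of separable labelings has a universal large-window limit, whose capacity lies in $(0,2)$ (Theorem~\ref{thm:universal}).
\end{enumerate}
The last three results concern the limit of large images.

\paragraph{Roadmap.}
Section~\ref{sec:readouts} reduces the problem to the transversal and proves the first two results.
Section~\ref{sec:stability} establishes the stability estimate, derives the other two results, and gives examples.
Two constructions are deferred to the appendices.

\section{Invariant Readouts of Pooled Representations}\label{sec:readouts}

\subsection{Setup and Notation}

Let $\Lambda\leq\bZ^d$ have finite index $k\geq2$, and let $H\subset\bZ^d$ be a transversal, meaning that the \emph{cells} $\lambda+H$, $\lambda\in\Lambda$, partition $\bZ^d$.
We speak of \emph{box pooling} when $\Lambda=\prod_jm_j\bZ$ and $H=\prod_j\{0,\ldots,m_j-1\}$ with every $m_j\geq2$.
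Images are indexed by $G_n=\bZ^d/n\bZ^d$, where $n$ is a multiple of $k$, and we put $\Lambda_n=\Lambda/n\bZ^d$.
The activation is $\sigma(x)=\max\{x,\beta x\}$ for some $\beta\in[0,1]$, which covers ReLU, leaky ReLU, and the identity.
The letters $C,c$ denote positive absolute constants whose values may change.

Since convolution commutes with translation, we identify an object with the output $F:G_n\to\bR^N$ of the convolution, and we write $(g\cdot F)(t)=F(t-g)$.
Taking maxima in each channel, define
\[
M_F(t)=\max_{h\in H}\sigma(F(t+h)),\qquad \Xi(F)=M_F|_{\Lambda_n}.
\]
Given objects $F^1,\ldots,F^P$, a \emph{dichotomy} $y\in\{\pm1\}^P$ is \emph{separable} if some $u:\Lambda_n\to\bR^N$ satisfies $y_\mu\ip{u}{\Xi(g\cdot F^\mu)}>0$ for all $\mu$ and all $g\in G_n$.

Vectors in $\bR^N$ are in \emph{general position} if any $N$ or fewer are linearly independent.
For $P$ such vectors, Cover's theorem~\cite{Cov} states that the fraction of sign patterns realized by linear functionals is
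\[
\cC(P,N)=2^{1-P}\sum_{j=0}^{N-1}\binom{P-1}{j}.
\]
We set $\cC(P,N)=0$ for $N\leq0$.
A function $\cF(P,N)$ has \emph{capacity} $\alpha$ if, as $N\to\infty$ with $P/N\to\alpha'\in(0,\infty)$, it tends to $1$ when $\alpha'<\alpha$ and to $0$ when $\alpha'>\alpha$.
Thus $\cC$ has capacity $2$.

\subsection{Reduction to the Transversal and the Worst Case}

Define the \emph{offset sums}
\[
z_F(h)=\sum_{\lambda\in\Lambda_n}M_F(\lambda+h)\in\bR^N,
\]
which depend only on $h$ modulo $\Lambda$, and abbreviate $z^\mu=z_{F^\mu}$.
The next statement is the averaging argument of~\cite{FBTP}.

\begin{prop}[Reduction to $H$]\label{prop:reduction}
A dichotomy $y$ is separable if and only if some $w\in\bR^N$ satisfies $y_\mu\ip{w}{z^\mu(h)}>0$ for all $\mu$ and all $h\in H$.
\end{prop}

\begin{proof}
We have $\Xi(g\cdot F)(\lambda)=M_F(\lambda-g)$.
Given $u$, sum its inequalities over $g\in-h+\Lambda_n$ and take $w=\sum_\lambda u(\lambda)$.
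Given $w$, take $u$ to be constantly equal to $w$.
\end{proof}

\begin{thm}[The worst case]\label{thm:worst}
If the $kP$ offset sums are in general position, then the fraction $\cF$ of separable dichotomies satisfies
\[
\cC\big(P,N-(k-1)P\big)\leq\cF\leq\cC(P,N).
\]
For box pooling with $n$ sufficiently large in terms of $H$, each bound is attained whenever $N>(k-1)P$.
\end{thm}

The upper bound is from~\cite{FBTP}.
The lower bound has capacity $2/(2k-1)$, so general position alone does not guarantee the factor $1/k$.
For $2\times2$ windows, the worst factor is $1/7$.

\begin{proof}
By Proposition~\ref{prop:reduction}, $y$ is inseparable exactly when $0\in\conv\{y_\mu z^\mu(h)\}$.
In that case, Carath\'eodory's theorem and general position place $0$ in the interior of a full-dimensional simplex with vertices among these vectors.
Separability and inseparability therefore both survive small perturbations, and we may assume that the vectors are generic.

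Fix $h_0\in H$.
Cover's theorem for the vectors $z^\mu(h_0)$ gives the upper bound.
If $N>(k-1)P$, then the vectors $w$ orthogonal to all differences $z^\mu(h)-z^\mu(h_0)$ form a subspace of dimension $N-(k-1)P$.
The projections of the $z^\mu(h_0)$ to this subspace are in general position, so Cover's theorem gives the lower bound.
Objects attaining the bounds are constructed in Appendix~\ref{app:worst}.
\end{proof}

\subsection{Random Objects and a Formula for the Capacity}

By Theorem~\ref{thm:worst}, the numbers $P,N,k$ do not determine the answer, so we turn to random objects.
Let $x^1,\ldots,x^P$ be independent copies of a standard Gaussian image $x$ on $G_n$, with any number of input channels.
Fix finitely supported unit-norm filters $\psi_1,\ldots,\psi_N$, where $N\geq2$.
The objects are then independent copies of the field
\[
X_i(t)=\ip{x}{t\cdot\psi_i},\qquad\text{with correlations}\quad R_{ij}(t)=\ip{\psi_i}{t\cdot\psi_j}.
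\]
Images obtained by passing white noise through a finite filter are included, since that filter can be absorbed into the $\psi_i$.
We always take $n$ large compared with $H$ and the filters.
Distinct translates of a filter are distinct vectors, so ties within a channel have probability zero.

Write $M=M_X$ and $\nu=\bE M(0)$.
Every entry of $\nu$ is positive because $k\geq2$ and $\sigma(x)\geq x$.
The summands in $z_X$ have a dependency graph of bounded degree and finite moments.
By the central limit theorem under local dependence~\cite{CS},
\[
Z^{(n)}(h):=|\Lambda_n|^{-1/2}\big(z_X(h)-|\Lambda_n|\nu\big)
\]
converges in law to a centered stationary Gaussian process $Z:\bZ^d/\Lambda\to\bR^N$ with
\begin{equation}\label{eq:covZ}
\Cov\big(Z_i(h),Z_j(h')\big)=\sum_{\lambda\in\Lambda}\Cov\big(M_i(h),M_j(h'+\lambda)\big).
\end{equation}
This sum has finitely many nonzero terms, and it equals the covariance of $Z^{(n)}$ for all large $n$.

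It is convenient to consider, more generally, a centered stationary Gaussian process $Y$ with continuous paths on $T$, where $T$ is a finite abelian group or a torus.
Let $\bar Y$ denote its average over $T$.
By stationarity, $\Cov(\bar Y,Y(t))$ does not depend on $t$, so $\bar Y$ is independent of $Y-\bar Y$.
Given maps $Y^1,\ldots,Y^P:T\to\bR^{N-1}$ and a dichotomy $y$, put
\[
A_\pm=\conv\bigcup_{y_\mu=\pm1}Y^\mu(T),
\]
and say that $y$ is \emph{split} if $A_+\cap A_-=\emptyset$.

\begin{lem}\label{lem:continuity}
Let $Y^1,\ldots,Y^P$ be independent copies of such a process, with $\Cov(\bar Y)$ nonsingular.
Almost surely, $0\notin\partial(A_+-A_-)$ for every nonconstant $y$.
Consequently, if random maps converge in law to $(Y^1,\ldots,Y^P)$ in the uniform norm, then their sets of split dichotomies converge in law.
\end{lem}

\begin{proof}
The mean of the $\bar Y^\mu$ over the positive class has a density.
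It is independent of $A_-$ and of the set obtained by subtracting it from $A_+$.
Since the boundary of a convex set is Lebesgue null, the first claim follows.
Each of the conditions $0\notin A_+-A_-$ and $0\in\operatorname{int}(A_+-A_-)$ survives small uniform perturbations, which gives the second.
\end{proof}

\begin{prop}[Large images]\label{prop:large}
Suppose $\Cov(\bar Z)$ is nonsingular, and let $\Pi$ be the orthogonal projection onto $\nu^\perp$.
As $n\to\infty$, the set of separable dichotomies converges in law to the set of dichotomies split by independent copies $\Pi Z^1,\ldots,\Pi Z^P$ of $\Pi Z$.
\end{prop}

\begin{proof}
The invertible linear map $z\mapsto\big(\ip{z}{\nu}/(|\Lambda_n|\|\nu\|^2),\,|\Lambda_n|^{-1/2}\Pi z\big)$ sends $z_X(h)$ to $(1+o(1),\Pi Z^{(n)}(h))$, where the error tends to zero in probability.
With probability tending to one, all first coordinates are positive, and we may divide by them.
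The condition in Proposition~\ref{prop:reduction} then says that an affine hyperplane strictly separates the remaining coordinates of the two classes.
Now apply Lemma~\ref{lem:continuity}.
\end{proof}

In this situation, we write $\cF(P,N)$ for the limit as $n\to\infty$ of the expected fraction of separable dichotomies.

Next, let $Y$ be scalar, with covariance $S(s-t)$ and $\Var\bar Y>0$.
Let $\cF_S(P,N)$ be the expected fraction of split dichotomies when all coordinates of $Y^1,\ldots,Y^P:T\to\bR^{N-1}$ are independent copies of $Y$.
Define
\begin{equation}\label{eq:delta}
\delta(S)=\bE\sup_{a\geq0}\Big(2\sum_ta_tY(t)-\sum_{s,t}a_sa_tS(s-t)\Big),
\end{equation}
where $a$ ranges over finitely supported nonnegative functions on $T$.
The quadratic term is at least $(\sum_ta_t)^2\Var\bar Y$, so $\delta(S)\leq\bE\|Y\|_\infty^2/\Var\bar Y<\infty$.

\begin{thm}[Capacity formula]\label{thm:formula}
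The function $\cF_S$ has capacity $1/\delta(S)$.
\end{thm}

We use two known estimates.
The \emph{statistical dimension} of a closed convex cone $K\subseteq\bR^D$ is
\[
\delta(K)=\bE\sup_{v\in K}\big(2\ip{g}{v}-\|v\|^2\big)=\bE\|\operatorname{proj}_Kg\|^2,
\]
where $g$ is standard Gaussian.
For a standard Gaussian $(N-1)\times D$ matrix $\Gamma$, the bound of~\cite[Theorem~I]{ALMT} and Gordon's escape theorem~\cite{Gor} give, respectively,
\begin{equation}\label{eq:kinematic}
1-4e^{-(\delta(K)-N+1)_+^2/(8D)}\leq\bP\big(K\cap\ker\Gamma\neq\{0\}\big)\leq e^{-(\sqrt{N-2}-\sqrt{\delta(K)})_+^2/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
First fix a finite nonempty $T'\subseteq T$.
Write $Y(t)=\ip{g}{v_t}$ for $t\in T'$ and $\bar Y=\ip{g}{\bar v}$, with $g$ a finite-dimensional standard Gaussian vector.
Then $\ip{v_t}{\bar v}=\Var\bar Y>0$ for every $t$.
Let $K$ be the cone generated by the $v_t$, and write $y_\mu Y^\mu(t)=\Gamma_\mu v_t$ with $\Gamma=[\Gamma_1\cdots\Gamma_P]$ standard Gaussian.
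The restrictions to $T'$ fail to split $y$ exactly when some nonzero $a\geq0$ satisfies $\sum y_\mu a_{\mu t}=0$ and $\sum y_\mu a_{\mu t}Y^\mu(t)=0$.
Equivalently, $\ker\Gamma$ contains a nonzero member of
\[
K_y=\Big\{(b_1,\ldots,b_P)\in K^P:\sum_\mu y_\mu\ip{b_\mu}{\bar v}=0\Big\}.
\]

Since $K_y\subseteq K^P$, we have $\delta(K_y)\leq P\delta(K)$.
For a reverse estimate, let the $y_\mu$ be independent uniform signs and put $b_\mu=\operatorname{proj}_Kg_\mu$ for independent copies $g_\mu$ of $g$.
By the law of large numbers, the sums of $\ip{b_\mu}{\bar v}$ over the two classes have ratio tending to $1$.
Scaling down the class with the larger sum gives $(t_\mu b_\mu)_\mu\in K_y$ with $t_\mu\in[0,1]$ and $\min_\mu t_\mu\to1$.
Since $\ip{g_\mu}{b_\mu}=\|b_\mu\|^2$, the objective at this point is $\sum_\mu(2t_\mu-t_\mu^2)\|b_\mu\|^2$.
Fatou's lemma now shows that $\delta(K_y)/P\to\delta(K)$ for almost every sequence of labels.

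Finally, let $T'$ increase through finite sets with dense union, so that $\delta(K)\uparrow\delta(S)$.
If $\lim P/N>1/\delta(S)$, then $\lim P/N>1/\delta(K)$ for some fixed $T'$.
By the left side of~\eqref{eq:kinematic}, the hulls meet with probability tending to one.
In the other direction, Lemma~\ref{lem:continuity} shows that if the full hulls meet, then almost surely they already meet for one of the sets $T'$.
By the right side of~\eqref{eq:kinematic}, this increasing union of events has probability at most $\exp(-(\sqrt{N-2}-\sqrt{P\delta(S)})_+^2/2)$.
This tends to zero if $\lim P/N<1/\delta(S)$.
\end{proof}

Note that $\Var\bar Z_i>0$ always holds.
Indeed, the average of the offset sums in channel $i$ is a continuous function of $x$ that vanishes at $x=0$ and has positive mean.
If the channels are independent and identically distributed, then $\Pi Z$ has $N-1$ independent coordinates distributed as $Z_1$, and we obtain the following.

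\begin{cor}\label{cor:iid}
If the channels are independent copies of a fixed field, then $\cF$ has capacity $1/\delta(S_H)$, where
\[
S_H(u)=\sum_{\lambda\in\Lambda}\Cov\big(M_1(0),M_1(u+\lambda)\big).
\]
\end{cor}

\section{Capacity from the Stability of Transversal Pooling}\label{sec:stability}

\subsection{Stability of the Offset Sums and Bounded Loss}

We measure a shift $u\in\bZ^d$ by the fraction of the window that it displaces, and we measure the filters by their total autocorrelation:
\[
\varepsilon(u)=\frac{|H\setminus(H+u)|}{k},\qquad B=\max_i\sum_t|R_{ii}(t)|\geq1.
\]
For filters supported on $r^d$ sites, the Cauchy--Schwarz inequality gives $B\leq r^d$.

\begin{thm}[Stability of the offset sums]\label{thm:stability}
There is an absolute constant $C_0$ such that, if $k\geq C_0B^2$, then for every channel $i$ and every $u\in\bZ^d$,
\[
\Var\big(Z_i(u)-Z_i(0)\big)\leq\frac{64B}{\ln k}\min\big\{1,\sqrt{B\varepsilon(u)}\big\},
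\qquad
\Var\bar Z_i\geq\frac{c}{B\ln k}.
\]
\end{thm}

Both estimates contain the factor $1/\ln k$, which cancels in their ratio.
Relative to the invariant part of the response, the effect of a shift is therefore controlled by $B$ and $\varepsilon(u)$ alone.

We recall some Gaussian facts (see~\cite{Jan,Cha}).
Let $U_\rho f(x)=\bE f(\rho x+\sqrt{1-\rho^2}\,x')$, where $x'$ is standard Gaussian.
If $f,\tilde f$ are Lipschitz functions of $X$ that are almost surely differentiable there, and $R$ is the covariance matrix of $X$, then
\begin{equation}\label{eq:cov}
\Cov(f,\tilde f)=\int_0^1\bE\ip{\nabla f}{R\,U_\rho\nabla\tilde f}\,d\rho
=\int_0^1\bE\ip{U_{\sqrt\rho}\nabla f}{R\,U_{\sqrt\rho}\nabla\tilde f}\,d\rho.
\end{equation}
Hypercontractivity states that $\|U_{\sqrt\rho}f\|_2\leq\|f\|_{1+\rho}$.
Gebelein's inequality states that $|\Cov(\phi(g),\phi(g'))|\leq|\bE gg'|\Var\phi(g)$ for jointly Gaussian standard variables $g,g'$.
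Finally, let $p$ be the standard Gaussian tail function, and define $\theta$ by $p(\theta)=1/k$.
When $\theta\geq1$, elementary tail estimates give
\begin{equation}\label{eq:tails}
\theta^2\leq2\ln k,\qquad\bE(g-\theta)_+\leq\frac1{k\theta},\qquad p(\theta+2/\theta)\geq\frac{e^{-6}}k.
\end{equation}

Until the end of the proof of Theorem~\ref{thm:stability}, we work in one channel and omit its index.
The first step is to show that no small part of the window is likely to contain the maximum.

\begin{lem}\label{lem:argmax}
For every $A\subseteq H$, the maximizer of $X$ on $H$ lies in $A$ with probability at most $2\sqrt{B|A|/k}$.
\end{lem}

\begin{proof}
The number of $t\in H$ with $X(t)>b$ has mean $kp(b)$, and its variance is at most $kBp(b)$ by Gebelein's inequality.
Chebyshev's inequality gives
\begin{equation}\label{eq:second}
\bP\Big(\max_HX\leq b\Big)\leq\frac B{kp(b)}.
\end{equation}
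The probability in question is therefore at most $|A|p(b)+B/(kp(b))$.
We may assume $0<B|A|<k$, and then we choose $p(b)=\sqrt{B/(k|A|)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
We compute on $G_n$ for large $n$.
Put
\[
f=z_X(u)-z_X(0)=\sum_{\lambda\in\Lambda_n}\big(M(\lambda+u)-M(\lambda)\big),\qquad q_t=\bP(\partial_tf\neq0),
\]
where $\partial_t$ is the derivative with respect to $X(t)$.
Because $H$ is a transversal, each site $t$ lies in exactly one cell at each of the two offsets.
Hence $|\partial_tf|\leq1$, and Lemma~\ref{lem:argmax} gives $q_t\leq4\sqrt{B/k}\leq k^{-1/4}$ provided $C_0\geq256$.

The gradient of $M(\lambda+u)-M(\lambda)$ has at most two nonzero entries.
It vanishes if the maximizers of both cells lie in their intersection, since they then coincide.
Another application of Lemma~\ref{lem:argmax} yields
\[
\sum_tq_t\leq2|\Lambda_n|\min\big\{1,4\sqrt{B\varepsilon(u)}\big\}.
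\]
Since $\|R\|_{2\to2}\leq B$, identity~\eqref{eq:cov} and hypercontractivity give
\begin{equation}\label{eq:hyper}
\Var f\leq B\sum_t\int_0^1q_t^{2/(1+\rho)}\,d\rho
\leq B\sum_tq_t\int_0^1k^{-(1-\rho)/8}\,d\rho
\leq\frac{8B}{\ln k}\sum_tq_t.
\end{equation}
Dividing by $|\Lambda_n|$ proves the first estimate.

For the second, we correlate $\bar z=k^{-1}\sum_{t\in G_n}M(t)$ with the statistic
\[
Q=\sum_{t\in G_n}\phi(X(t)),\qquad\phi(b)=(b-\theta-1/\theta)_+.
\]
Put $v=\bE\phi(g)^2$.
Then~\eqref{eq:tails} gives $kv\geq c/\ln k$, and Gebelein's inequality gives $\Var Q\leq k|\Lambda_n|Bv$.
Also $\nu\leq\theta+k\bE(g-\theta)_+\leq\theta+1/\theta$.
For $t\in H$, we thus have $M(0)-\nu\geq\phi(X(t))$ whenever the right side is positive, and so
\[
\Cov\big(M(0),\phi(X(t))\big)\geq v.
\]

For $t\notin H$, put $\eta(b)=\bE[M(0)\mid X(t)=b]$.
This function is convex, since $M(0)$ is convex in $X$ and changing $b$ translates the conditional law of $X$ along a fixed direction.
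Thus $\eta'$ and $U_\rho\phi'$ are nondecreasing functions of one variable, and hence nonnegatively correlated.
By~\eqref{eq:cov},
\[
\Cov\big(M(0),\phi(X(t))\big)\geq\bE\eta'(g)\,\bE\phi'(g)\geq-\frac1k\big|\Cov(M(0),X(t))\big|.
\]
The entries of $\nabla M(0)$ are nonnegative with sum at most $1$, so~\eqref{eq:cov} also gives $\sum_t|\Cov(M(0),X(t))|\leq B$.
For $C_0$ large enough, we conclude that
\[
\Cov(\bar z,Q)\geq|\Lambda_n|(kv-B/k)\geq|\Lambda_n|kv/2.
\]
By the Cauchy--Schwarz inequality, $\Var\bar Z=\Var\bar z/|\Lambda_n|\geq kv/(4B)\geq c/(B\ln k)$.
\end{proof}

To combine the channels, let $\hat R(\xi)=\sum_tR(t)e^{-i\ip{\xi}{t}}$ be the $N\times N$ spectral density of $X$.
We call the channels \emph{$\kappa$-conditioned} if
\[
\kappa^{-1}\diag\hat R(\xi)\preceq\hat R(\xi)\preceq\kappa\diag\hat R(\xi)\qquad\text{for all }\xi.
\]
Independent channels, as in a depthwise convolution with arbitrary filters, have $\kappa=1$.
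A layer whose spectral density has all eigenvalues in $[a,b]$ is $(b/a)$-conditioned.

\begin{thm}[Bounded loss]\label{thm:bounded}
Suppose the channels are $\kappa$-conditioned.
Let $\ell=d\ln(2dB)$ for box pooling, and let $\ell=\ln k$ for an arbitrary transversal.
If
\[
N\geq C\kappa^2B^2\ell\,P,
\]
then in the limit $n\to\infty$, all $2^P$ dichotomies are separable with probability at least $1-2e^{-2P}$.
\end{thm}

For box pooling, the required number of channels does not involve the size of the window.
The next lemma extends the conditioning hypothesis from linear to nonlinear statistics.

\begin{lem}\label{lem:channels}
If the channels are $\kappa$-conditioned and each $f_i$ is a function of $X_i$ to which~\eqref{eq:cov} applies, then
\[
\kappa^{-1}\sum_i\Var f_i\leq\Var\sum_if_i\leq\kappa\sum_i\Var f_i.
\]
\end{lem}

\begin{proof}
Let $R_0$ be obtained from the covariance matrix $R$ by setting the entries between different channels to zero.
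The discrete Fourier transform gives $\kappa^{-1}R_0\preceq R\preceq\kappa R_0$.
Formula~\eqref{eq:cov} for $\Var\sum_if_i$ becomes $\sum_i\Var f_i$ when $R$ is replaced by $R_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
By Lemma~\ref{lem:channels}, $\Cov(\bar Z)$ is nonsingular, so Proposition~\ref{prop:large} applies.
After a linear change of coordinates on $\nu^\perp$, write $\Pi Z^\mu(h)=g^\mu+W^\mu(h)$, where $g^\mu$ is standard Gaussian in $\bR^{N-1}$ and independent of the remainder $W^\mu$, and $\sum_hW^\mu(h)=0$.

If $k<C_0B^2$, we may assume $N-1\geq kP$.
The remainders span at most $(k-1)P$ dimensions, and the $g^\mu$ are almost surely linearly independent modulo this span.
Every dichotomy is then split.

Now suppose $k\geq C_0B^2$.
For each unit vector $w$, Theorem~\ref{thm:stability} and Lemma~\ref{lem:channels} give
\[
\|\ip{w}{W(h)-W(h')}\|_2\leq C\kappa B\min\big\{1,(B\varepsilon(h-h'))^{1/4}\big\}.
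\]
For a box, $\varepsilon(u)\leq\sum_j|u_j|/m_j$.
Given $\eta\in(0,1]$, cutting each side into at most $\lceil dB/\eta^4\rceil$ intervals therefore covers $H$ by at most $(2dB/\eta^4)^d$ sets on which the minimum above is at most $\eta$.
An arbitrary transversal is covered by $k$ singletons.
In either case, Dudley's inequality and Gaussian concentration~\cite{Ver} yield
\[
\Big\|\max_h|\ip{w}{W(h)}|\Big\|_2\leq L:=C\kappa B\sqrt\ell.
\]

Consider the random seminorm $\|w\|_*=(\sum_\mu\max_h\ip{w}{W^\mu(h)}^2)^{1/2}$.
For a fixed unit vector $w$, it has mean at most $L\sqrt P$, and it is a supremum of centered Gaussian variables of variance at most $L^2$.
Hence $\bP(\|w\|_*>4L\sqrt P)\leq e^{-9P/2}$.
The space $E=\operatorname{span}\{g^\mu\}$ is independent of the seminorm, and its unit sphere has a $1/2$-net of size at most $5^P$.
With probability at least $1-e^{-2P}$, it follows that
\[
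\|w\|_*\leq8L\sqrt P\qquad\text{for every unit }w\in E.
\]
With probability at least $1-e^{-2P}$, the smallest singular value of $[g^1\cdots g^P]$ is also at least $\sqrt{N-1}-3\sqrt P$~\cite{DS}.

Suppose both events occur and some dichotomy is not split.
Then $\sum_\mu a_\mu(g^\mu+b^\mu)=0$ for a unit vector $a\in\bR^P$ and points $b^\mu\in\conv W^\mu(H)$.
Taking $w\in E$ to be the direction of $\sum_\mu a_\mu g^\mu$, we obtain
\[
\sqrt{N-1}-3\sqrt P\leq\Big\|\sum_\mu a_\mu g^\mu\Big\|=-\sum_\mu a_\mu\ip{w}{b^\mu}\leq\|w\|_*\leq8L\sqrt P.
\]
This contradicts the hypothesis on $N$ when its constant is large enough.
\end{proof}

\subsection{A Universal Limit for Large Windows}

We now drop the conditioning hypothesis and consider box pooling with all sides equal to $m$, so that $k=m^d$.
For $a\in[0,1]$ and $v\in\bR^d$, define
\[
\gamma(a)=-2\int_0^{1/2}\frac{\ln(1-at)}{t(1-t)}\,dt,\qquad
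\omega(v)=\prod_{j=1}^d(1-|v_j|)_+,\qquad
S_d(v)=\sum_{\lambda\in\bZ^d}\gamma(\omega(v+\lambda)).
\]
Here $\omega(v)$ is the volume shared by a unit cube and its translate by $v$.

\begin{thm}[Large windows]\label{thm:universal}
The function $S_d$ is the covariance of a continuous stationary Gaussian process on $\bR^d/\bZ^d$.
If no filter is a translate of another, then for every $P$ and $N\geq2$,
\[
\lim_{m\to\infty}\cF(P,N)=\cF_{S_d}(P,N).
\]
This limit has capacity $\alpha_d=1/\delta(S_d)$, and $0<\alpha_d<2$.
\end{thm}

The limit does not depend on the filters, the slope $\beta$, or the number of input channels.
We identify its covariance first.

\begin{lem}\label{lem:gumbel}
Under the hypothesis of Theorem~\ref{thm:universal}, if $t_m/m\to v$, then $\theta^2\Cov(M_i(0),M_j(t_m))$ tends to $\gamma(\omega(v))$ when $i=j$ and to $0$ when $i\neq j$.
\end{lem}

\begin{proof}
Put $V_i(t)=\theta(M_i(t)-\theta)$.
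Let $a=\omega(v)$ if $i=j$, and let $a=0$ otherwise.
For fixed $b,b'$ and large $m$, the event $\{V_i(0)\leq b,\,V_j(t_m)\leq b'\}$ says that no variable in the first cell exceeds $\theta+b/\theta$ and none in the second exceeds $\theta+b'/\theta$.
Since $kp(\theta+b/\theta)\to e^{-b}$, the expected number of offending variables tends to
\[
I=(1-a)(e^{-b}+e^{-b'})+ae^{-\min\{b,b'\}}.
\]
For events $A_s$ with a dependency graph, the Chen--Stein bound~\cite[Theorem~1]{AGG} states that the probability that none occurs differs from $\exp(-\sum_s\bP(A_s))$ by at most
\[
\sum_s\bP(A_s)^2+\sum_s\sum_{t\sim s}\big(\bP(A_s)\bP(A_t)+\bP(A_s\cap A_t)\big).
\]
Our graph has at most $2k$ vertices and bounded degree, and $\bP(A_s)=O(1/k)$.
Distinct variables have correlation at most some fixed $\rho<1$.
Bounding the tail of their sum shows that $\bP(A_s\cap A_t)=o(1/k)$.
The joint distribution function of $(V_i(0),V_j(t_m))$ therefore tends to $e^{-I}$.

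Next, we bound fourth moments.
A union bound gives $\bP(V_i(0)>b)\leq e^{-b}$ for $b\geq0$.
For $0\leq b\leq\theta^2$, we have $p(\theta-b/\theta)\geq e^{b/2}/k$, so~\eqref{eq:second} gives $\bP(V_i(0)\leq-b)\leq Be^{-b/2}$.
The remaining event $\{M_i(0)<0\}$ has probability at most $2B/k$, and on it $|V_i(0)|\leq\theta(\theta+|X_i(0)|)$.
Its contribution tends to zero by the Cauchy--Schwarz inequality.
Thus fourth moments are bounded and covariances converge.

By Hoeffding's formula, the limiting covariance is $\iint(e^{-I}-e^{-e^{-b}-e^{-b'}})\,db\,db'$.
Substituting $e^{-b}=rt$ and $e^{-b'}=r(1-t)$ turns this into
\[
\int_0^1\int_0^\infty\frac{e^{-r(1-a\min\{t,1-t\})}-e^{-r}}{r}\,dr\,\frac{dt}{t(1-t)}
=-\int_0^1\frac{\ln(1-a\min\{t,1-t\})}{t(1-t)}\,dt=\gamma(a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Put $Y_m(v)=\theta Z(\lfloor mv\rfloor)$ for $v\in[0,1)^d$.
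The number of nonzero terms in~\eqref{eq:covZ} stays bounded as $m\to\infty$.
By Lemma~\ref{lem:gumbel}, the finite-dimensional distributions of $Y_m$ converge to those of $N$ independent Gaussian processes with covariance $S_d$.
These have continuous versions because $S_d$ is Lipschitz.
By Theorem~\ref{thm:stability} and~\eqref{eq:tails}, for large $m$,
\[
\bE\big(\theta Z_i(h)-\theta Z_i(h')\big)^2\leq128B^{3/2}\big(\|h-h'\|_1/m\big)^{1/2}.
\]
Dudley's inequality then shows that the expected largest increment over $\|h-h'\|_1\leq\eta m$ tends to zero with $\eta$, uniformly in $m$.
Hence $Y_m$ converges in law in the uniform norm.

By bounded convergence, $\Cov(\theta\bar Z)$ tends to the identity matrix times $\int_{[0,1)^d}S_d>0$, so Proposition~\ref{prop:large} applies for large $m$.
The moment bounds in Lemma~\ref{lem:gumbel} give $\nu/\theta\to\one$.
In convergent orthonormal bases of $\nu^\perp$, the process $\Pi Y_m$ therefore converges to $N-1$ independent processes with covariance $S_d$.
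Lemma~\ref{lem:continuity} gives the stated limit, and Theorem~\ref{thm:formula} gives its capacity.

We have $\alpha_d>0$ because $\delta(S_d)<\infty$.
Since $\gamma$ is strictly convex with $\gamma(0)=0$, we also have $S_d(\tfrac12,0,\ldots,0)=2\gamma(\tfrac12)<\gamma(1)=S_d(0)$.
Restricting~\eqref{eq:delta} to these two offsets gives the statistical dimension of a planar cone of some angle $\varphi>0$, which is $1/2+\varphi/\pi$.
Thus $\alpha_d<2$.
\end{proof}

\subsection{Examples}

In both examples, the channels are independent white noise, so that $B=\kappa=1$.
Table~\ref{tab:summary} places them alongside the general results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\hline
Objects & Pooling & Capacity & Location\\
\hline
General position & None or average & $2$ & \cite{FBTP}\\
Worst case & Max, boxes & $2/(2k-1)$ & Theorem~\ref{thm:worst}\\
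Gaussian & Max, boxes & at least $c/(\kappa^2B^2d\ln(2dB))$ & Theorem~\ref{thm:bounded}\\
Gaussian & Max, large cubes & $\alpha_d\in(0,2)$ & Theorem~\ref{thm:universal}\\
White noise & Max, pairs & about $1.48$ & Example~\ref{ex:pairs}\\
White noise & Max, scattered & of order $1/\ln k$ & Example~\ref{ex:scattered}\\
\hline
\end{tabular}
\caption{Capacity of a translation-invariant readout, in objects per channel.}
\label{tab:summary}
\end{table}

\begin{ex}[Pooling in pairs]\label{ex:pairs}
Let $d=1$, $H=\{0,1\}$, and $\beta=1$.
Recall that $\max\{a,b\}=(a+b+|a-b|)/2$, and that $\bE|gg'|=\sqrt3/\pi+1/6$ for standard Gaussians with correlation $-1/2$.
It follows that $S_H(0)=1-1/\pi$ and $S_H(1)=2/3-(2-\sqrt3)/\pi$.
The relevant cone is planar, so Corollary~\ref{cor:iid} gives the capacity
\[
\Big(\frac12+\frac1\pi\arccos\frac{S_H(1)}{S_H(0)}\Big)^{-1}\approx1.48.
\]
\end{ex}

\begin{ex}[A scattered transversal]\label{ex:scattered}
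Let $d=1$, $\Lambda=k\bZ$, and $H=\{j+k2^j:0\leq j<k\}$.
The positive differences of $H$ are distinct, so every nonzero shift displaces all but at most one site.
In Appendix~\ref{app:scattered}, we show that $\delta(S_H)\geq c\ln k$.
Together with Theorem~\ref{thm:bounded}, this gives a capacity of order $1/\ln k$.
This layer is equivariant to the same subgroup as pooling over $\{0,\ldots,k-1\}$, whose capacity is bounded below.
The two layers differ in their stability to small shifts.
\end{ex}

\section{Conclusion}

We have determined how max pooling over $k$ sites affects the capacity of a translation-invariant readout.
The capacity is divided by
\begin{itemize}
\item exactly $2k-1$ in the worst case,
\item a factor that stays bounded as rectangular windows grow, for Gaussian objects, and
\item a factor of order $\ln k$ for white noise and the least favorable transversals.
\end{itemize}

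Several questions remain.
Our results for random objects take the image size to infinity first, and we have not treated small feature maps or natural image statistics.
Theorem~\ref{thm:bounded} is uniform in $k$ and $N$, but its conditioning hypothesis requires at least as many input channels as output channels.
Theorem~\ref{thm:universal} has no such requirement, but it lets the window grow before the number of channels does.
A common extension would be useful, as would an analysis of several pooling layers and of the affine groups considered in~\cite{KMPV}.

\appendix

\section{Objects Attaining the Bounds in Theorem~\ref{thm:worst}}\label{app:worst}

We first choose the offset sums and then realize them by objects.
Take generic $a^\mu\in\bR^N$ with $\ip{a^\mu}{\one}=1$, and generic $b^\mu(h)\in\one^\perp$ with $\sum_{h\in H}b^\mu(h)=0$.
The vectors $a^\mu+tb^\mu(h)$ are in general position for all but finitely many $t>0$.
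For small $t$, every dichotomy that is realized on the $a^\mu$ is realized on these vectors, so the upper bound is attained.

Let $E$ be the orthogonal complement of all the $b^\mu(h)$.
It has dimension $N-(k-1)P$, and the projections of the $a^\mu$ to $E$ are in general position.
Suppose $y$ is not realized on these projections.
Then $0$ is interior to the convex hull of the signed projections, so it is a convex combination of them with all weights $r_\mu$ positive.
Hence
\[
\sum_\mu r_\mu y_\mu(a^\mu+v^\mu)=0\qquad\text{for some }v^\mu\in\operatorname{span}b^\mu(H).
\]
Since $0$ is in the relative interior of $\conv b^\mu(H)$, we have $v^\mu\in t\conv b^\mu(H)$ for large $t$, and $y$ is inseparable.
The lower bound is therefore attained for large $t$.

For $L>0$, the invertible map $z\mapsto z+L\ip{z}{\one}\one$ adds $L\one$ to each of our vectors.
It preserves general position and separability.
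Since channels can be specified separately, it remains to show that for each function $\zeta:H\to\bR$ and all large $L$, some scalar $F$ has $z_F=\zeta+L$.

For each $u\in H$, place two spikes of height $r_u\geq0$ at sites $t_u$ and $t_u-(1,\ldots,1)$, where $t_u\equiv u$ modulo $\Lambda$.
Add one isolated spike of height $r\geq0$, and set $F=0$ elsewhere.
For large $n$, we may space these $k+1$ patterns so that no translate of $H$ meets two of them.
The pair indexed by $u$ shares a cell at offset $h$ exactly when $h_j\neq u_j$ for every $j$.
Thus
\[
z_F(h)=r+2\sum_ur_u-\sum_uJ_{hu}r_u,\qquad J_{hu}=\prod_j1_{\{h_j\neq u_j\}}.
\]
The matrix $J$ is a tensor product of the matrices $\one\one^\top-I$ of orders $m_j\geq2$, so it is invertible and has constant row sums.
Taking $(r_u)=L'\one-J^{-1}\zeta$ with $L'$ large makes every $r_u$ nonnegative and $z_F-\zeta$ constant.
Increasing $r$ raises this constant to any larger value.
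Finally, every $F:G_n\to\bR^N$ is the output of the identity convolution on $N$ channels.\qed

\section{Proof of the Bound in Example~\ref{ex:scattered}}\label{app:scattered}

We work in one channel.
Since $\delta(S_H)\geq1/2$, we may assume that $k$ is large.
Let $e_t$ be the indicator of $\{X(t)>\theta\}$, normalized to have mean $0$ and variance $1$.
The products $e_se_t$ over unordered pairs of distinct sites are orthonormal.
The inner product of $e_se_t$ with the pooled value of a cell is zero unless the cell contains both sites.
In that case it equals
\[
\chi=\frac1k\Big(1-\frac1k\Big)\,\bE\big[M_{++}-M_{+-}-M_{-+}+M_{--}\big].
\]
Here $M_{\pm\pm}$ is the pooled value when $X(s)$ and $X(t)$ are replaced by independent variables $a_\pm$ and $b_\pm$, conditioned to lie above or below $\theta$ according to the sign.
If $m'$ is the maximum over the other $k-2$ sites, then the bracket equals
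\[
\sigma(\max\{a_-,b_-,m'\})-\max\{\min\{a_+,b_+\},m'\}\leq0.
\]
It is at most $-2/\theta$ when $m'\leq\theta$ and $a_+,b_+\geq\theta+2/\theta$.
By~\eqref{eq:tails}, this event has probability at least $c$, so $\chi^2\geq c/(k^2\ln k)$.

Each pair of sites lies in at most one translate of $H$.
For distinct offsets $h,h'$, Bessel's inequality therefore gives
\[
\Var\big(Z(h)-Z(h')\big)\geq2\binom k2\chi^2\geq\frac c{\ln k}.
\]
Sudakov's inequality~\cite{Ver} now gives $\bE\max_hZ(h)\geq c$.
Disjoint cells are independent, so $S_H(0)=\Var M(0)$, and~\eqref{eq:hyper} with $f=M(0)$ bounds this by $8/\ln k$.
Taking $a$ in~\eqref{eq:delta} to be supported at the maximizer of $Z$, we conclude that
\[
\delta(S_H)\geq\frac{\bE(\max_hZ(h))_+^2}{S_H(0)}\geq c\ln k.\tag*{\qed}
\]

\end{document}
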